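# Cascade-Broadcast Source Coding over Many Hops with Degraded Side Information "Vending Machines"

Claude

*Autonomous unpublished manuscript*

*Abstract*—A finite-alphabet memoryless source is described to $K$ nodes on a line. Each transmission is heard by an arbitrary number of consecutive downstream nodes, and each node buys side information from its own "vending machine". Three conditions are imposed: the measurements form a physically degraded chain, each node can tell which actions are taken upstream, and the source node can reproduce the actions and the data on which the estimates are based. Under these conditions, a single-letter rate-distortion-cost region is derived for adaptive actions. It consists of one inequality for each non-empty set of nodes, and none of these $2^K-1$ inequalities can be omitted in general. Adaptivity is useless if the transmission ranges are nested or disjoint. If ranges cross, it can reduce the rates by any factor smaller than two, and never by more than two.

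## I. INTRODUCTION

In the vending machine model of Permuter and Weissman [1], a decoder pays for actions that determine the channel through which it measures the source. The encoder's message must then both describe the source and steer the measurements.

Ahmadi, Simeone, Choudhuri and Mitra [2] solved two three-node networks of this kind. The first, which extends [4], is a cascade with a machine at the end node. The second, which extends [5], is a cascade with an additional broadcast link and a machine at the relay, under the common reconstruction (CR) constraint of [6]. The longer version [3] adds degraded side information at the end node of the second network.

The cascade-broadcast region has an unusual feature. Besides one cut-set bound per decoder, it contains a bound [2, eq. (18d)] on the sum of all three rates, although no single cut is crossed by all three links. We ask what general law this bound is a case of. To find out, we let the line have any length and let every node broadcast over any range.

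Earlier results for more than two decoders use special link patterns or lossless reconstruction. In [7], [8] and [9], all messages originate at the source node. Reference [10] treats longer chains whose first nodes share the same side information. Reference [11] considers lossless transmission through several relays with degraded side information. Bounds that combine several cuts are known in network coding for independent messages [12].

Actions are called adaptive if they may depend on past measurements. Adaptivity is useless for one decoder [13] and in both networks of [2], as shown in [3, Sec. IV]. It is known to help when the machine has memory [14] or when another decoder observes the actions [15].

### A. Contributions

The following results hold under the degradedness and reproducibility conditions of Sec. II-A.

- Proposition 4 gives the rate-distortion-cost region for any number of nodes and any broadcast ranges. With Proposition 9, it contains both characterizations of [2] and the lossy cascade-broadcast result of [3].
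- Proposition 10 shows that the uselessness of adaptivity found in [3] extends to all networks with nested or disjoint ranges. It fails as soon as there are three decoders, and the supremum of the gain over all networks is exactly two.

The base code uses superposition and nested binning as in [8], and the converse builds on the arguments of [2], [7]. The main new step is the passage from the base code to arbitrary link rates. We show that the slack in the $2^K-1$ inequalities always decomposes into $O(K^2)$ elementary exchanges of rate between links, and that each exchange can be carried out by a code. The tools for this step, shortest-path potentials and modulo-two sums across blocks, are standard.

## II. MULTI-HOP CASCADE-BROADCAST SOURCE CODING WITH VENDING MACHINES

This section defines the model, states the region and proves its achievability. Boldface denotes sequences of length $n$, and $A_{j:k}$ stands for $(A_j,\dots,A_k)$. All alphabets are finite and logarithms are binary.

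### A. System Model

Node 0 observes an i.i.d. sequence $\mathbf X$ with pmf $p(x)$. Nodes $1,\dots,K$ then operate in this order. Let $\mathcal E$ be the set of integer intervals $e=[a,b]\subseteq[1,K]$. Link $e=[a,b]$ has rate $R_e\ge0$ and carries a message $M_e$, which is sent by Node $a-1$ and heard by Nodes $a,\dots,b$. Absent links have rate zero. Node $j$ thus receives $\mathcal M_j=(M_e: j\in e)$.

Node $j$ takes actions $A_j$ with cost $\Lambda_j(a_j)$, and it estimates the source under a distortion measure $d_j(x,\hat x_j)$. Both functions are non-negative and finite. With $Y_0=X$, its measurement $Y_j$ is the output of a memoryless channel
$$p_j(y_j|y_{j-1},a_{1:j}).\tag{1}$$
We realize these channels by noise variables that are independent across nodes and times, and independent of $\mathbf X$. Finally, $\mathcal C\subseteq[1,K]$ is the set of nodes subject to the CR constraint.

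**Definition 1.** An $(n,R,D,\Gamma,\epsilon)$ code consists of the following maps.

1. *Encoders.* Node 0 computes its messages from $\mathbf X$, and Node $j$ computes its messages from $(\mathcal M_j,\mathbf Y_j)$. Message $M_e$ has at most $n(R_e+\epsilon)$ bits.
2. *Action functions.* At time $i$, Node $j$ computes $\ell_{ji}(\mathcal M_j,Y_{j1},\dots,Y_{j,i-1})\in\mathcal A_1\times\dots\times\mathcal A_j$. The last coordinate is its action $A_{ji}$. The others are its guesses of the upstream actions.
3. *Decoders.* Node $j$ computes a finite-valued record $T_j$ from $(\mathcal M_j,\mathbf Y_j)$. Its estimate $\hat{\mathbf X}_j$ is $h_j(T_j)$ if $j\in\mathcal C$, and $h_j(T_j,\mathbf Y_j)$ otherwise.
4. *Reproduction functions.* Node 0 computes $\boldsymbol\alpha_j(\mathbf X)\in\mathcal A_j^n$ and $\tau_j(\mathbf X)$ for each $j$.

The event
$$\mathcal G=\{\ell_{ji}=\alpha_{1:j,i}\ \text{ and }\ T_j=\tau_j\ \text{ for all }j,i\}\tag{2}$$
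must have probability at least $1-\epsilon$, and for each $j$ we require
$$\frac1n\sum_{i=1}^n\mathrm E[d_j(X_i,\hat X_{ji})]\le D_j+\epsilon,\qquad \frac1n\sum_{i=1}^n\mathrm E[\Lambda_j(A_{ji})]\le\Gamma_j+\epsilon.$$

**Definition 2.** The region $\mathcal R(D,\Gamma)$ is the set of vectors $R=(R_e)\ge0$ for which such a code exists for every $\epsilon>0$ and all large $n$.

*Remark* 3. Condition (2) generalizes the assumptions of [2]. For $j\in\mathcal C$, the condition on $T_j$ is equivalent to the CR constraint. For $j\notin\mathcal C$, it is no restriction when $\mathcal M_j$ is a function of $\mathbf X$, since one can take $T_j=\mathcal M_j$. The condition on the actions holds, for instance, when they are functions of the message on link $[1,K]$.

All of (2) is automatic if $\mathcal C=\emptyset$, machines $1,\dots,K-1$ are noiseless, and only Node $K$ has a choice of action, which it makes from $\mathcal M_K$. This is the many-hop form of the first network of [2].

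### B. Rate-Distortion-Cost Region

For $z\in\mathbb R^{\mathcal E}$ and $S\subseteq[1,K]$, write
$$z(S)=\sum_{e:\,e\cap S\ne\emptyset}z_e .$$
Thus $R(S)$ is the total rate of the links heard by at least one node of $S$.

**Proposition 4.** *For the model of Sec. II-A, $\mathcal R(D,\Gamma)$ is the set of all $R\ge0$ for which there is a pmf*
$$p(x)\,p(a_{1:K},u_{1:K}|x)\prod_{j=1}^Kp_j(y_j|y_{j-1},a_{1:j})\tag{3}$$
*with the following two properties, where $V_j=(A_{1:K},U_{j:K})$. First, every non-empty set $S=\{s_1<\dots<s_r\}\subseteq[1,K]$ satisfies $R(S)\ge\Phi(S)$, where*
$$\Phi(S)=I(X;A_{1:s_r})+I(X;V_{s_r}|A_{1:s_r},Y_{s_r})+\sum_{t=1}^{r-1}I(X;V_{s_t}|V_{s_{t+1}},Y_{s_t}).\tag{4}$$
*Second, for every $j$,*
$$\mathrm E[d_j(X,\hat X_j)]\le D_j\quad\text{and}\quad \mathrm E[\Lambda_j(A_j)]\le\Gamma_j,\tag{5}$$
*where $\hat X_j$ is some function of $V_j$ if $j\in\mathcal C$, and of $(V_j,Y_j)$ otherwise. It suffices to take $|\mathcal U_j|\le|\mathcal X|+2^K+K$. If $\mathcal C=[1,K]$, it suffices to take $U_j=\hat X_j$.*

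*Remark* 5. For $K=2$, the rates $R_1,R_2,R_b$ of [2] are $R_{[1,1]},R_{[2,2]},R_{[1,2]}$. With $\mathcal C=\{1,2\}$ and constant $A_2,Y_2$, the sets $\{1\},\{2\},\{1,2\}$ give (18b), (18c), (18d) of [2]. With source $(X,Y)$, $Y_1=Y$, constant $A_1$, $\mathcal C=\emptyset$ and $R_b=0$, the third inequality is redundant and we obtain [2, Proposition 5]. With no actions, $\mathcal C=\emptyset$ and only the links $[1,b]$, the model is that of [8].

The converse is proved in Appendix A. Achievability takes three steps. Fix a pmf (3) and estimates that satisfy (5).

**Step 1: a code that meets all the bounds with equality.** Arrange the variables in layers
$$(L_1,\dots,L_{2K})=(A_1,\dots,A_K,U_K,\dots,U_1).$$
Layer $k$ is intended for Nodes $1,\dots,b(k)$, where $b(k)=\min\{K,2K+1-k\}$. The layers intended for Node $j$ then make up $V_j$. Set $\rho_{k0}=0$ and, for $1\le j\le b(k)$,
$$\rho_{kj}=\begin{cases}I(X;L_k|L_{1:k-1}),&k\le j,\\ I(X;L_k|L_{1:k-1},Y_j),&k>j.\end{cases}$$
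For $k>j$, the tuple $L_{1:k-1}$ contains $A_{1:j}$. Given this tuple, $L_k-X-Y_1-\dots-Y_j$ is a Markov chain, so
$$\rho_{kj}=I(X;L_k|L_{1:k-1})-I(L_k;Y_j|L_{1:k-1}).$$
By data processing, $\rho_{kj}$ is non-decreasing in $j$. Hence the rates
$$c_{[a,b]}=\sum_{k:\,b(k)=b}(\rho_{ka}-\rho_{k,a-1})$$
are non-negative.

Layer $k$ contributes $\rho_{ks}$ to $c(S)$, where $s$ is the largest element of $S\cup\{0\}$ not exceeding $b(k)$. Grouping the layers by $s$ and using the chain rule gives
$$c(S)=\Phi(S)\quad\text{for every non-empty }S.\tag{6}$$

Fix $\gamma>0$. Generate superposition codebooks, with rate $I(X;L_k|L_{1:k-1})+\gamma$ for layer $k$. Node 0 selects jointly typical codewords layer by layer, which succeeds with high probability by the covering lemma [16]. The index of layer $k$ is mapped by independent uniformly random functions to $b(k)$ bin indices. The $a$th has rate $\rho_{ka}-\rho_{k,a-1}+2\gamma$ and is sent on link $[a,b(k)]$. Its sender, Node $a-1$, has already selected or decoded that layer.

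Node $j\le b(k)$ hears the first $j$ of these bin indices, whose total rate is at least $\rho_{kj}+2\gamma$. It decodes layers $k\le j$ from the bin indices alone and applies its action codeword. It then decodes its remaining layers in order, by joint typicality with $\mathbf Y_j$.

To bound the error probability, we may assume that the machines are driven by the selected action codewords. The selected codewords are jointly typical with $(\mathbf X,\mathbf Y_j)$ with high probability, by the conditional typicality lemma [16]. For $k>j$, the codebook used in layer $k$ is independent of $\mathbf Y_j$ given the earlier codewords. For a small typicality parameter, it therefore contains on average at most $2^{n(\rho_{kj}+3\gamma/2)}$ typical candidates. For $k\le j$, the same bound holds for the whole codebook. The bin indices thus eliminate all wrong candidates with high probability.

Node $j$ takes the decoded indices as its record and forms its estimate symbol by symbol. We call this the *base code*. Its rates are $c_e+O(\gamma)$, and it has the following property.

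> (P) With probability tending to one, each Node $j\ge0$ can compute, after its own observations, the messages on all links $[a,b]$ with $a>j$.

Indeed, these messages are bin indices of layers that Node $j$ knows. Call a vector $R'\ge0$ *good* if it is achieved, in the sense of Definition 2, by codes with property (P). Then $c$ is good, and so is every larger vector.

**Step 2: decomposition of the slack.** Let $\chi_{[a,b]}\in\mathbb R^{\mathcal E}$ be the unit vector of link $[a,b]$, taken to be zero if $a>b$. Define $g_{0,K+1}=0$ and
$$\begin{aligned}
g_{0v}&=\chi_{[1,v]}-\chi_{[1,v-1]},&&1\le v\le K,\\
g_{u,K+1}&=\chi_{[u,K]}-\chi_{[u+1,K]},&&1\le u\le K,\\
g_{uv}&=\chi_{[u,v-1]}+\chi_{[u+1,v]}-\chi_{[u,v]}-\chi_{[u+1,v-1]},\quad&&1\le u<v\le K.
\end{aligned}$$
Associate with $S=\{s_1<\dots<s_r\}$ the path $0\to s_1\to\dots\to s_r\to K+1$. For non-empty $S$,
$$g_{uv}(S)=\begin{cases}1,&\text{if }u\to v\text{ is an arc of the path of }S,\\0,&\text{otherwise.}\end{cases}\tag{7}$$
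To check the third family, note that the four terms cancel if $S$ meets $[u+1,v-1]$. Otherwise they sum to one if $u,v\in S$, and to zero if not. The first two families indicate $v=\min S$ and $u=\max S$, respectively.

**Lemma 6.** *If $z\in\mathbb R^{\mathcal E}$ satisfies $z(S)\ge0$ for all $S$, then $z=\sum_{u<v}\theta_{uv}g_{uv}$ for some $\theta_{uv}\ge0$.*

*Proof:* For $0\le u<v\le K+1$, give the arc $u\to v$ the length
$$w_{uv}=1\{u=0\}\sum_{e\in\mathcal E}z_e-\sum_{e\subseteq[u+1,v-1]}z_e .$$
An interval misses $S$ exactly when it lies strictly between two consecutive vertices of the path of $S$. That path therefore has length $z(S)$, also for $S=\emptyset$.

Let $\pi_v$ be the least length of a path from $0$ to $v$. Then $\pi_0=0$ and $\pi_{K+1}=\min_Sz(S)=0$. The numbers $\theta_{uv}=w_{uv}+\pi_u-\pi_v$ are non-negative, and their sum along the path of $S$ is $z(S)$. By (7), the vector $y=z-\sum\theta_{uv}g_{uv}$ has $y(S)=0$ for all $S$. Hence, for every interval $f$,
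$$\sum_{e\subseteq f}y_e=y([1,K])-y([1,K]\setminus f)=0 .$$
Induction on the length of $f$ gives $y=0$. ∎

**Step 3: each $g_{uv}$ is a coding operation.**

**Lemma 7.** *If $R'$ is good, $\theta\ge0$ and $R'+\theta g_{uv}\ge0$, then $R'+\theta g_{uv}$ is good.*

*Proof:* Start from a code for $R'$ with property (P). After padding, every link with coefficient $-1$ in $g_{uv}$ carries at least $n\theta$ bits. If there is no such link, there is nothing to prove.

For $g_{0v}$, Node 0 moves $n\theta$ bits from link $[1,v-1]$ to link $[1,v]$. For $g_{u,K+1}$, Node $u-1$ uses (P) to compute $n\theta$ bits of the message on $[u+1,K]$, and these are sent on $[u,K]$ instead. For $g_{u,u+1}$ with $1\le u<K$, we remove $n\theta$ bits from $[u,u+1]$, send them on $[u,u]$, and let Node $u$ forward them on $[u+1,u+1]$.

In the remaining case, $1\le u$ and $u+2\le v\le K$. Run the code on $B$ consecutive source blocks. In block $t$, remove a string $P_t$ of $n\theta$ bits from link $[u,v]$ and a string $Q_t$ of the same length from link $[u+1,v-1]$. Node $u-1$ knows all these strings by (P). On link $[u,v-1]$ it sends
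$$P_1,\quad P_2\oplus Q_1,\quad\dots,\quad P_B\oplus Q_{B-1},\quad Q_B .\tag{8}$$

Node $u$ reads $P_1$, so it can take its actions and measurements in block 1. It is the sender of $Q_1$ in the original code, so it now computes $Q_1$. This reveals $P_2$, and it continues in the same way through all the blocks. It then sends $P_1,\dots,P_B$ on link $[u+1,v]$. Nodes $u+1,\dots,v-1$ hear both transmissions and recover every $P_t$ and $Q_t$. Node $v$ hears the $P_t$, which is all that it lost.

In each case, with high probability, every node produces the same actions and outputs as in the original code. Property (P) persists, because each new message is a function of old messages that its sender and all earlier nodes can compute. The excess rate in (8) is $\theta/B$. We take $B$ large, and then $n$ large. Block lengths not divisible by $B$ are handled by fixed actions and estimates on the leftover symbols. ∎

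Now let $R\ge0$ satisfy $R(S)\ge\Phi(S)$ for all non-empty $S$. By (6) and Lemma 6, $R-c=\sum\theta_{uv}g_{uv}$. Fix $\eta>0$ and a positive integer $N\ge\sum\theta_{uv}/\eta$. Start from the good vector $c+\eta\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Perform $N$ rounds, each of which adds the vectors $(\theta_{uv}/N)g_{uv}$ one at a time.

Each round starts on the segment between $c+\eta\mathbf 1$ and $R+\eta\mathbf 1$, and during a round no coordinate moves by more than $\eta$. All intermediate vectors are therefore non-negative. By Lemma 7, $R+\eta\mathbf 1$ is good. Since $\eta$ is arbitrary, $R\in\mathcal R(D,\Gamma)$, which proves achievability.

*Remark* 8. For a given pmf, the proof of Lemma 6 tests all $2^K-1$ inequalities with one shortest-path computation. Yet none of them is redundant in general.

To see this, let $X$ consist of independent fair bits $X_e$, $e\in\mathcal E$. Let $Y_j=(X_{[a,b]}:a>j)$, with no actions and $\mathcal C=[1,K]$. Let Node $j$ require $(X_{[a,j]}:a\le j)$ at zero Hamming distortion. Then $\Phi(S)$ is the number of intervals that meet $S$. Given a non-empty $S_0$, let $z$ be the sum of $g_{uv}$ over all arcs not on the path of $S_0$, minus $\frac12\chi_{[1,K]}$. By (7), $z(S_0)=-\frac12$, while $z(S)\ge\frac12$ for every other non-empty $S$. For small $\eta>0$, the vector $\mathbf 1+\eta z$ violates only the inequality of $S_0$.

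## III. CASCADE-BROADCAST SOURCE CODING WITH NON-ADAPTIVE ACTIONS

In (8), Node $u$ may need the measurements of one block to learn its actions for the next. This section determines how much that ability can be worth.

### A. System Model

A code is *non-adaptive* if every $\ell_{ji}$ depends on $\mathcal M_j$ only. We write $\mathcal R_{\rm na}(D,\Gamma)$ for the corresponding region. In the more restrictive *broadcast-action model*, which is the convention of [2, Sec. III] and [3, Sec. III], the actions $A_2,\dots,A_K$ are constant and $\mathbf A_1$ must be a function of $M_{[1,K]}$. By (1), this action may affect all the machines.

### B. Rate-Distortion-Cost Region

**Proposition 9.** *The region of the broadcast-action model is given by Proposition 4 with the additional inequality $R_{[1,K]}\ge I(X;A_1)$.*

*Proof:* In Appendix A we may take $\boldsymbol\alpha_1=\mathbf A_1$. Then $n(R_{[1,K]}+\epsilon)\ge I(\mathbf X;\mathbf A_1)\ge nI(X;A_1)$ for the pmf constructed there.

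For achievability, the first bin index of layer 1 has rate $I(X;A_1)+2\gamma$, travels on $[1,K]$, and determines the action codeword with high probability. Leave it in place, and apply Step 3 to the other bits. This is possible because $c$ and $R$ both remain non-negative when $I(X;A_1)\chi_{[1,K]}$ is subtracted. ∎

For $K=2$ and $\mathcal C=\{1,2\}$, this is [3, Proposition 3]. If $Y_2$ is also constant, it is [2, Proposition 8], with the test channel allowed to depend on the action as in [3].

**Proposition 10.** *In the model of Sec. II-A, the following hold.*

*(i) If $R\in\mathcal R(D,\Gamma)$ and any two links of positive rate are nested or disjoint intervals, then $R\in\mathcal R_{\rm na}(D,\Gamma)$.*

*(ii) If $R\in\mathcal R(D,\Gamma)$, then $2R\in\mathcal R_{\rm na}(D,\Gamma)$.*

*(iii) For all integers $m\ge2$ and $\lambda\ge1$, there are an instance with $K=2m-1$ and a vector $R\in\mathcal R(D,\Gamma)$ such that $\kappa R\in\mathcal R_{\rm na}(D,\Gamma)$ implies*
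$$\kappa\ge2-\frac1m-\log(1+2^{-\lambda}).$$

The proof is given in Appendix B. Part (i) covers every network with $K=2$. Part (iii) with $m=\lambda=2$ gives a strict gain for $K=3$. With large $m$ and $\lambda$, it shows that the factor in (ii) cannot be lowered.

## IV. CONCLUDING REMARKS

The sum-rate bound of [2] is the first member of a family of bounds indexed by sets of nodes. Under conditions (1) and (2), this family describes the whole region on a line with arbitrary broadcast ranges. We have not determined the exact non-adaptive region when ranges cross, except in the broadcast-action model; Proposition 10 locates it within a factor of two. We have also not treated actions that stay hidden from downstream nodes, or measurements that are not degraded.

## APPENDIX A: CONVERSE FOR PROPOSITION 4

Write $Y_S=(Y_s:s\in S)$ and $s_0=0$. We first show that every pmf (3) satisfies
$$\Phi(S)=H(X)+H(Y_S|X,A_{1:K})-H(Y_{s_r}|A_{1:s_r})-\sum_{t=1}^rH(Y_{s_{t-1}}|V_{s_t},Y_{s_t}).\tag{9}$$
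By (3), $H(Y_S|X,A_{1:K})=\sum_tH(Y_{s_t}|Y_{s_{t-1}},V_{s_t})$. The right-hand side of (9) therefore equals
$$\begin{aligned}
&H(X)-H(Y_{s_r}|A_{1:s_r})+\sum_{t=1}^r\big[H(Y_{s_t}|V_{s_t})-H(Y_{s_{t-1}}|V_{s_t})\big]\\
&\quad=I(X;V_{s_1})-\sum_{t=1}^{r-1}I(V_{s_t};Y_{s_t}|V_{s_{t+1}})-I(V_{s_r};Y_{s_r}|A_{1:s_r}).
\end{aligned}$$
Expand $I(X;V_{s_1})$ along the nested tuples $A_{1:s_r},V_{s_r},\dots,V_{s_1}$. The Markov chains $V_1-(X,A_{1:j})-Y_j$ then give (4).

Now take an $(n,R,D,\Gamma,\epsilon)$ code. Below, $\delta$ denotes quantities that vanish as $\epsilon\to0$ and $n\to\infty$. Consider a modified system with the same source, noise variables and maps, in which the machines are driven by $\boldsymbol\alpha_{1:K}(\mathbf X)$. On the event $\mathcal G$, the two systems have the same measurements, and hence the same messages and outputs. All entropies in this appendix refer to the modified system. There, the vectors $Y_{1:K,i}$ are independent across $i$ given $\mathbf X$, so
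$$H(\mathbf X,\mathbf Y_S)=\sum_{i=1}^n\big[H(X_i)+H(Y_{S,i}|X_i,\alpha_{1:K,i})\big].\tag{10}$$

Let $\Omega_j=(\boldsymbol\alpha_{1:K},\tau_{j:K})$. We claim that
$$H(\Omega_j|\mathcal M_j,\mathbf Y_j)\le n\delta.\tag{11}$$
Every link heard by a node after $j$ either contains $j$ or has its sender among Nodes $j,\dots,K-1$. Hence, given $(\mathcal M_j,\mathbf Y_j)$ and the noise variables of machines $j+1,\dots,K$, one can simulate all the later nodes, using the $\ell_{ji}$ as the first $j$ actions. On $\mathcal G$, this simulation produces $\Omega_j$. Those noise variables are independent of $(\Omega_j,\mathcal M_j,\mathbf Y_j)$. Also, $\Omega_j$ is a function of $\mathbf X$ and so takes at most $|\mathcal X|^n$ values. Fano's inequality gives (11).

Define $U_{ji}=(\tau_j,\mathbf Y_j^{\setminus i})$, where the superscript deletes the $i$th symbol, and $V_{ji}=(\alpha_{1:K,i},U_{j:K,i})$. For $0\le k<j$,
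$$\begin{aligned}
H(\mathbf Y_k|\mathcal M_j,\mathbf Y_j)&\overset{(a)}\le H(\mathbf Y_k|\Omega_j,\mathbf Y_j)+n\delta\\
&\overset{(b)}=H(\mathbf Y_k|\Omega_j,\mathbf Y_{j:K})+n\delta\\
&\overset{(c)}\le\sum_{i=1}^nH(Y_{ki}|V_{ji},Y_{ji})+n\delta.
\end{aligned}\tag{12}$$
Here (*a*) uses (11). Step (*b*) holds because $\mathbf Y_{j+1:K}$ is generated from $(\mathbf Y_j,\boldsymbol\alpha_{1:K})$ and independent noise. Step (*c*) holds because $(V_{ji},Y_{ji})$ is a function of $(\Omega_j,\mathbf Y_{j:K})$. We also have
$$H(\mathbf Y_j|\mathcal M_j)\overset{(d)}\le\sum_{i=1}^nH(Y_{ji}|\ell_{ji})\overset{(e)}\le\sum_{i=1}^nH(Y_{ji}|\alpha_{1:j,i})+n\delta.\tag{13}$$
Step (*d*) uses the chain rule and the fact that $\ell_{ji}$ is a function of $\mathcal M_j$ and the past of $\mathbf Y_j$. Step (*e*) uses (2) and Fano's inequality for each $i$.

Let $\mathcal M_S$ collect the messages on the links that meet $S$. Then
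$$\begin{aligned}
n(R(S)+\delta)&\ge I(\mathcal M_S;\mathbf X,\mathbf Y_S)\\
&\ge H(\mathbf X,\mathbf Y_S)-H(\mathbf Y_{s_r}|\mathcal M_{s_r})-\sum_{t=1}^rH(\mathbf Y_{s_{t-1}}|\mathcal M_{s_t},\mathbf Y_{s_t}).
\end{aligned}\tag{14}$$
The second line expands $H(\mathbf X,\mathbf Y_S|\mathcal M_S)$ in the order $\mathbf Y_{s_r},\dots,\mathbf Y_{s_1},\mathbf X$ and drops conditioning.

Let $J$ be uniform on $[1,n]$ and independent of everything else. Set $X=X_J$, $Y_j=Y_{jJ}$, $A_j=\alpha_{jJ}$ and $U_j=(U_{jJ},J)$. These variables do not depend on $S$. Their pmf has the form (3), because $(X_i,V_{1i})$ is independent of the noise at time $i$. Substituting (10), (12) and (13) into (14), and comparing with (9), yields $R(S)\ge\Phi(S)-\delta$ for every non-empty $S$.

Let $\hat X_j$ be the $J$th symbol of $h_j(\tau_j)$ or of $h_j(\tau_j,\mathbf Y_j)$, as appropriate. It is a function of $U_j$ or of $(U_j,Y_j)$, respectively. On $\mathcal G$, these estimates and actions agree with the true ones. Since distortions and costs are bounded, (5) holds up to $\delta$.

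To bound the alphabets, put $V_{K+1}=A_{1:K}$ and take $j=K,\dots,1$ in turn. For each value $v_{j+1}$, change $p(u_j|v_{j+1})$ while keeping $p(x,u_{1:j-1}|v_j)$ fixed. We preserve three sets of quantities, all conditioned on $v_{j+1}$:

- the pmf of $X$;
- for each $S$, the sum of the terms of (9) that are conditioned on some $V_s$ with $s\le j$;
- the distortions of Nodes $1,\dots,j$.

These are fewer than $|\mathcal X|+2^K+K$ linear constraints. All other terms of (5) and (9) depend only on $p(x,v_{j+1})$. Carathéodory's theorem gives the stated bound, after relabeling $u_j$ for each $v_{j+1}$. Compactness then allows $\delta\to0$.

Finally, if $\mathcal C=[1,K]$, then $(A_{1:K},\hat X_{j:K})$ is a function of $V_j$. Replacing every $U_j$ by $\hat X_j$ therefore cannot increase (9). ∎

## APPENDIX B: PROOF OF PROPOSITION 10

*Part (i).* Let $\mathcal F$ consist of the links of positive rate and all links $[j,j]$. Its members are pairwise nested or disjoint. A *cover* of an interval $f$ is a subfamily of $\mathcal F$ whose members meet $f$ and whose union contains $f$. Let $c$ be the vector of Step 1 for a pmf that certifies $R$.

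We claim that each rate $c_f$ can be split among covers of $f$ so that the total load on each $e\in\mathcal F$ is at most $R_e$. Otherwise, a separating hyperplane gives weights $\omega_e\ge0$ with
$$\sum_{e\in\mathcal F}\omega_eR_e<\sum_{f\in\mathcal E}\mu_fc_f,\tag{15}$$
where $\mu_f$ is the least weight of a cover of $f$, and $\mu_\emptyset=0$.

Since $\mu$ is monotone under inclusion, $\mu\cdot g_{0v}\ge0$ and $\mu\cdot g_{u,K+1}\ge0$. For $1\le u<v\le K$, merge optimal covers of $[u,v-1]$ and $[u+1,v]$ into a multiset, and select one copy of each maximal member. The selected members are disjoint, and their union contains $[u,v]$. Each point of $[u+1,v-1]$ lies in at least two members, so it lies in an unselected one. Thus $\mu\cdot g_{uv}\ge0$. Lemma 6 now gives $\mu\cdot R\ge\mu\cdot c$. Since $\mu_e\le\omega_e$ on $\mathcal F$, this contradicts (15).

Split the base-code message of each link $f=[a,b]$ accordingly, and send each piece on all links of its cover. The sender of such a link precedes Node $b$, so it knows the piece. Every node receives its base-code messages before measuring, and the resulting code is non-adaptive.

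*Part (ii).* The code constructed in Sec. II-B reproduces several runs of the base code. Let $n$ be their total length. Concatenate the indices of layer 1 from all runs, then those of layer 2, and so on up to layer $K$. Every node knows this string before it transmits. To learn $\mathbf A_{1:j}$, Node $j$ needs a prefix of $n(I(X;A_{1:j})+O(\gamma))$ bits, and $I(X;A_{1:j})\le\Phi(\{j\})\le R(\{j\})$.

We deliver these prefixes over a second copy of the links, with rates $R_e+O(\gamma)$. For $j=1,\dots,K$ in turn, place in the unused room of the links containing $j$ those bits of the $j$th prefix that these links do not yet carry. After step $j$, these links hold each bit of that prefix exactly once, and nothing else. This follows by induction, since a link that contains $j$ and was used earlier also contains $j-1$. In particular, the room always suffices.

Each node can now take all its actions at once. It then runs the adaptive code on its stored measurements, using the first copy of the links. With high probability, that code would have chosen the same actions. The total rates are arbitrarily close to $2R$.

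*Part (iii).* Let $X=(W,G_1,\dots,G_K)$ have independent uniform components. Here $W$ is one bit, and $G_j$ has $\lambda$ bits for odd $j$ and one bit for even $j$. Node $j$ requires $G_j$ at zero Hamming distortion, and $\mathcal C=[1,K]$. Odd nodes have a binary action of zero cost, and even nodes have no choice of action.

A machine whose input is an erasure outputs an erasure. Otherwise, machine $j$ behaves as follows.

- For odd $j$, it outputs $(W,G_{j:K})$ if $A_j=W$, and an erasure if not.
- For even $j$, it outputs $(W,G_{j+1:K})$.

Let $R$ equal one on the links $e_t=[2t-2,2t]\cap[1,K]$, $t=1,\dots,m$, and zero elsewhere. Choose $A_j=W$ for odd $j$, and $U_j=G_j$ for all $j$. If $S$ is non-empty and has $q$ even elements, then $\Phi(S)=1+q$. Every node hears a link, and Node $2t$ hears both $e_t$ and $e_{t+1}$, so $R(S)\ge1+q$. By Proposition 4, $R\in\mathcal R(D,\Gamma)$.

Now consider a non-adaptive code for $\kappa R$, and let $M$ be the collection of all its messages. Let $\beta_t$ be the expected fraction of times at which $A_{2t-1,i}\ne W_i$, and let $H_2$ be the binary entropy function. Since $\mathbf A_{2t-1}$ is a function of $\mathcal M_{2t-1}$,
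$$H(\mathcal M_{2t-1})\ge n(1-H_2(\beta_t))+H(\mathcal M_{2t-1}|\mathbf W).$$
The only link of positive rate heard by Node $2t-1$ is $e_t$. Summing over $t$ gives
$$n(\kappa m+\delta)\ge n\sum_{t=1}^m(1-H_2(\beta_t))+H(M|\mathbf W).\tag{16}$$

The pair $(M,\mathbf W)$ determines all actions, and hence all erasure positions. Thus $H(\mathbf Y_j|M,\mathbf W,\mathbf G_{j+1:K})$ is zero for even $j$, and is at most $n\lambda(1-\beta_t)$ for $j=2t-1$. Fano's inequality gives $H(\mathbf G_j|M,\mathbf Y_j)\le n\delta$. Therefore
$$H(M|\mathbf W)\ge\sum_{j=1}^KI(\mathbf G_j;M|\mathbf W,\mathbf G_{j+1:K})\ge n\Big(m-1+\lambda\sum_{t=1}^m\beta_t-\delta\Big).$$
Substitute this into (16), use $\max_\beta\,[H_2(\beta)-\lambda\beta]=\log(1+2^{-\lambda})$, and let $\delta\to0$. We obtain
$$\kappa m\ge2m-1-m\log(1+2^{-\lambda}),$$
as claimed. This lower bound does not use condition (2), so the gain does not come from that condition. ∎
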